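\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=24mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\emph{#1}}

\begin{document}
\title{Recurrent belief networks are exact in real time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent sigmoid belief network uses the same finite weights at every time and at every point of space, and each of its units makes errors. We show that such networks nevertheless reproduce every strictly positive probabilistic cellular automaton exactly, over infinite time and with no slowdown. For positive hidden Markov models with \(m\) states over a fixed alphabet, \(\Theta(m)\) units are necessary and sufficient. We also characterize the stationary processes generated by finite networks. The proofs arrange that failures of synchronization occur independently, so that the target can absorb them into its own noise.
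\end{abstract}

\maketitle

\section{Main results}\label{intro}
Fix \(d\ge0\). A \emph{recurrent sigmoid belief network} on \(\Z^d\), with \(N\) units per cell, generates random vectors
\[
V_{t,i}\in\{-1,1\}^N,\qquad t\in\Z,\quad i\in\Z^d.
\]
Given everything before time \(t\), all coordinates at time \(t\) are independent, and
\[
\mathbb P\bigl(V_{t,i}(j)=1\mid\text{past}\bigr)
=\sigma\Bigl(b(j)+\sum_{|k|\le k_0}(W_kV_{t-1,i+k})(j)\Bigr),
\qquad \sigma(u)=\frac1{1+e^{-u}}.
\]
Here \(W_k\in\R^{N\times N}\), \(b\in\R^N\), and \(|\cdot|\) is the maximum norm. The argument of \(\sigma\) is the \emph{input} of the unit. The first \(n\) units of each cell are visible. If \(t\) is read as a layer index, this is an infinitely deep convolutional belief network with tied weights. For \(d=0\), it is an ordinary recurrent network of \(N\) stochastic neurons.
\smallskip

A \emph{probabilistic cellular automaton} has a finite alphabet \(\mathcal B\) and an arbitrary local kernel \(K\). Given the past, its letters \(Y_{t,i}\in\mathcal B\) are drawn independently from
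\[
K\bigl(\,\cdot\mid Y_{t-1,i+k},\ |k|\le\rho\bigr).
\]
It is \emph{strictly positive} if all entries of \(K\) are positive. A \emph{history} is the law of a field, indexed by \(\Z\times\Z^d\), which obeys this rule at all times. For \(d=0\), a strictly positive automaton is a Markov chain and has one history. For \(d\ge1\), it may have several \cite{Toom,Gacs}.
\smallskip

Smirnov \cite{Smirnov} showed that a feedforward belief network with finite parameters can represent any one strictly positive distribution exactly. He removes the errors of the approximation of Sutskever and Hinton \cite{SH} by solving finitely many equations. For a recurrent network, there are infinitely many probabilities to match and still finitely many parameters. Moreover, the units never stop making errors, and these errors are fed back into the network. Our main result is that exactness survives.

\begin{theorem}\label{main}
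Let \(K\) be a strictly positive probabilistic cellular automaton on \(\Z^d\) with alphabet \(\mathcal B\), and let \(f:\mathcal B\to\{-1,1\}^n\) be onto. There is a recurrent sigmoid belief network on \(\Z^d\), with finite parameters, such that the visible marginals of its histories are exactly the laws of
\[
\bigl(f(Y_{t,i})\bigr)_{t\in\Z,\ i\in\Z^d},
\]
where \(Y\) ranges over the histories of \(K\).
\end{theorem}

A network is itself a strictly positive automaton, so the theorem describes everything that networks can generate. One step of the network corresponds to one step of \(K\), and no external clock is supplied. No mixing assumption is made: if \(K\) has several phases, a single network reproduces all of them and shows no others.
\smallskip

For \(d=0\), we determine the order of the number of units. Write \(\mathcal A=\{-1,1\}^n\). A \emph{positive model} with \(m\) states is a family of strictly positive \(m\times m\) matrices \(M_x\), \(x\in\mathcal A\), whose sum \(T\) is stochastic. From state \(i\), it emits \(x\) and moves to \(j\) with probability \(M_x(i,j)\). Its stationary output gives a word \(v=x_1\cdots x_\ell\) the probability
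\[
P(v)=\mu M_v\one,\qquad M_v=M_{x_1}\cdots M_{x_\ell},
\]
where \(\mu\) is the stationary vector of \(T\). Let \(N(n,m)\) be the least \(N\) such that every such process is the visible process of a network with at most \(N\) units.

\begin{theorem}\label{size}
There is an absolute constant \(C\) such that, for all \(n,m\ge1\),
\[
m\sqrt{2^n-1}-1\le N(n,m)\le C\,16^n\,m.
\]
\end{theorem}

In particular, the number of units does not depend on how small the transition probabilities are. The processes which occur can also be recognized from their word probabilities alone. Write \(P(v\mid u)=P(uv)/P(u)\).

\begin{theorem}\label{char}
For a stationary process \(P\) over \(\mathcal A\), the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(P\) is the visible process of a recurrent sigmoid belief network with \(d=0\).
\item \(P\) has a positive model.
\item The matrix \((P(uv))_{u,v}\), indexed by all words, has finite rank; all \(P(x\mid u)\), \(x\in\mathcal A\), are bounded below by some \(p>0\); and
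\[
\sum_{\ell\ge0}\gamma_\ell<\infty,\qquad
\gamma_\ell:=\sup_{x,\,u,\,|v|=\ell}\bigl|P(x\mid uv)-P(x\mid v)\bigr|.
\]
\end{enumerate}
\end{theorem}

The proofs of Theorems~\ref{main} and~\ref{size} share one idea. The fixed-point method gives an exact draw from any positive kernel, but the draw takes three steps. To keep pace with the target, the network must therefore sample whole blocks of space-time at once, and its units must agree on where the blocks are. Noisy units cannot always agree. We make the set of sites at which they fail \emph{exactly} i.i.d. A positive kernel already ignores its past on an i.i.d.\ set of sites, and we let the two sets coincide.
\smallskip

In \S\,\ref{slow}, we build the three-step modules. The theorems are proved in \S\S\,\ref{proof1}--\ref{proof3}. In \S\,\ref{async}, we show that exactness fails if the units are updated asynchronously.
\smallskip

Sigmoid belief networks were introduced by Neal \cite{Neal}. The recurrent version is the model of Little \cite{Little}, and infinitely deep networks with tied weights appear in \cite{HOT}. Younes \cite{Younes} proved universality for the law of a synchronous network at a single time. Approximation of a single Markov kernel by a feedforward network is treated in \cite{Montufar,MM}. Noiseless threshold networks simulate deterministic automata \cite{Kleene}, and the number of units needed is studied in \cite{ADO,Indyk}. The theory of computation with noisy components \cite{vN,Toom,Gacs} makes errors rare, but does not remove them from the law of the output. Hidden Markov models were characterized through invariant polyhedral cones by Heller \cite{Heller}, and sufficient conditions of mixing type were found in \cite{Anderson,Vidyasagar}. The implication (c)\(\Rightarrow\)(b) follows that approach; the main new point of Theorem~\ref{char} is the equivalence with (a). We are not aware of an earlier theorem giving exact real-time representation, even of positive Markov chains.

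\section{Slow rules}\label{slow}
The first lemma is a conditional version of the theorem of \cite{Smirnov}. It uses the detectors and sharing probabilities of \cite{SH}, an output layer with geometric weights as in \cite{Montufar}, and Smirnov's correction map. We observe that this map is a contraction, so the exact parameters can be found by iteration.

\begin{lemma}\label{module}
Let \(K\) be a strictly positive kernel from \(\{-1,1\}^r\) to \(\{-1,1\}^s\), where \(r\ge0\) and \(s\ge1\). Then \(K\) is the kernel of a feedforward sigmoid network with finite parameters and two hidden layers, of sizes \(2^r\) and \(2^s-1\). This remains true if each incoming bit must first pass through a chain of additional units of prescribed length.
\end{lemma}

\begin{proof}
List the outputs as \(z_0,\ldots,z_\ell\), where \(\ell=2^s-1\). Take \(w>0\) and numbers \(p_{yj}\in(0,1)\), for \(y\in\{-1,1\}^r\) and \(1\le j\le\ell\). For a unit \(D\), write \(\bar D=(D+1)/2\).

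\step{Step 1: detectors.}
The input of a unit in a chain is \(w\) times its predecessor. Let \(X\) be the vector at the end of the chains. For each \(y\), the unit \(D_y\) has input
\[
w\bigl(\langle y,X\rangle-r+1\bigr).
\]
This equals \(w\) if \(X=y\), and is at most \(-w\) otherwise.

\step{Step 2: coins.}
For \(1\le j\le\ell\), the unit \(B_j\) has input \(\sum_y\sigma^{-1}(p_{yj})\bar D_y\).

\step{Step 3: selection.}
The \(k\)th output unit has input
\[
w\Bigl(z_0(k)+\sum_{j=1}^{\ell}2^{\ell-j+1}z_j(k)\bar B_j\Bigr).
\]
Let \(j\) be the least index with \(B_j=1\), or \(j=0\) if there is none. Then this input has sign \(z_j(k)\) and absolute value at least \(w\).

\step{Step 4: correction.}
The kernel of the network is
\[
\Phi_w(p)(z\mid x)=\sum_{D,B}\mathbb P(D\mid x)\,\mathbb P(B\mid D)\,\mathbb P(z\mid B).
\]
The middle factor is smooth in \(p\) and does not involve \(w\). The outer factors do not involve \(p\), and tend to \(0\) or \(1\) as \(w\to\infty\). Hence, \(\Phi_w\to\Phi\) in \(C^1\) on compact sets, where
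\[
\Phi(p)(z_j\mid x)=p_{xj}\prod_{i<j}(1-p_{xi}),\qquad 1\le j\le\ell.
\]
The map \(\Phi\) is a diffeomorphism onto the set of strictly positive kernels. Indeed, \(p^*=\Phi^{-1}(K)\) is given by
\[
p^*_{xj}=\frac{K(z_j\mid x)}{1-\sum_{1\le i<j}K(z_i\mid x)}.
\]
On a small closed cube centered at \(p^*\), the map
\[
p\longmapsto p^*+p-\Phi^{-1}\bigl(\Phi_w(p)\bigr)
\]
tends in \(C^1\) to the constant \(p^*\). For large \(w\), it is therefore a contraction of the cube into itself. Its fixed point satisfies \(\Phi_w(p)=K\).
\end{proof}

A \emph{rule} on \(\Z^d\) has finitely many \emph{registers} in each cell, each holding a fixed number of bits. The value of a register at the site \((t,i)\) is drawn from a fixed kernel, which reads finitely many register bits at fixed offsets \((t-\ell,i+k)\), with \emph{lags} \(\ell\ge1\). Given the past, all draws at time \(t\) are independent. A register is \emph{slow} if its kernel is strictly positive and all its lags are at least \(3\). We allow a slow register to take values in any finite set: map a cube onto this set, and divide each probability evenly among the preimages.
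\smallskip

Histories of a rule are defined as in \S\,\ref{intro}. A map between fields is \emph{local} if it commutes with translations and its value at a site depends on a bounded window. One rule \emph{simulates} another if a local map sends the histories of the first onto those of the second.
\smallskip

A \emph{run from time \(s\)} is a random field which obeys the rule at all times after \(s\). By compactness, a sequence of runs from times \(s\to-\infty\) has a weakly convergent subsequence. The limit is a history, since the kernels are local. Thus, to show that a local map reaches a given history, it is enough to find, for every \(s\), a run from time \(s\) whose image has the required law after time \(s\).

\begin{lemma}\label{compile}
Suppose that every register of a rule is either slow or a sigmoid unit with lag \(1\). Then the rule is simulated by a recurrent sigmoid belief network consisting of the register bits and auxiliary units, through the map which forgets the latter. A slow register with \(s\) bits, reading \(r\) bits with lags at most \(\ell\), requires at most \(2^r+2^s+r\ell\) auxiliary units per cell.
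\end{lemma}

\begin{proof}
Give each slow register, in each cell, its own module from Lemma~\ref{module}. A bit read with lag \(\ell'\) passes through a chain of \(\ell'-3\) units. Unroll the network in time. The value of the register at \((t,i)\) is then produced by one \emph{instance} of the module, with coins at time \(t-1\) and detectors at time \(t-2\). An auxiliary unit at a given time belongs to exactly one instance, and is read only within that instance.

Take a history of the network and a time \(t\). Fix \(t_0\) before the start of all instances ending at \(t\), and generate the units after \(t_0\) from independent uniform variables. The registers before time \(t\) do not depend on the variables of the instances ending at \(t\), and different instances use different variables. By Lemma~\ref{module}, the registers obey the rule at time \(t\).

Conversely, take a history of the rule and keep its registers up to a time \(t_0\). With fresh randomness, generate all instances ending after \(t_0\), and all sigmoid registers after \(t_0\). Fix the remaining auxiliary units arbitrarily. This is a run of the network from time \(t_0\), and its registers have the given law.
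\end{proof}

Lemma~\ref{compile} does not apply to a Markov chain, whose lag is \(1\). Raising the lag to \(3\) would give three independent interleaved copies of the chain. The next two sections overcome this.

\section{Proof of Theorem~\ref{main}}\label{proof1}
We may assume \(\rho\ge1\). For a site \(z=(t,i)\), write \(t(z)=t\). Its \emph{parents} are the sites \((t-1,i+k)\) with \(|k|\le\rho\). It is an \emph{ancestor} of \((t',i')\) if
\[
t'>t\qquad\text{and}\qquad |i'-i|\le\rho\,(t'-t).
\]

\step{Step 1: make room for a noisy output.}
A visible unit cannot copy a hidden letter without error. We first express \(f(Y)\) as a noisy observation of another automaton.

Let \(Q\) be the kernel on \(\mathcal B\) which replaces a letter by a uniform one with probability \(\eta\). The matrix \(Q^{-1}\) has row sums \(1\) and tends to the identity as \(\eta\to0\). Hence, for small \(\eta>0\), there is a strictly positive kernel \(K'\) with
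\[
K\bigl(\,\cdot\mid (y_k)_k\bigr)=\sum_{(h_k)_k}\ \prod_{|k|\le\rho}Q(y_k,h_k)\ K'\bigl(\,\cdot\mid(h_k)_k\bigr).
\]
Let each site \(z\) send to each of its children an independent message drawn from \(Q(Y_z,\cdot)\), and let \(H_z\) be the tuple of these messages. Each site draws its letter by applying \(K'\) to the messages it receives. This defines a Markov chain
\[
\cdots\longrightarrow Y_t\longrightarrow H_t\longrightarrow Y_{t+1}\longrightarrow H_{t+1}\longrightarrow\cdots.
\]
The field \(Y\) obeys \(K\), and the field \(H\) obeys a strictly positive automaton \(L\) of radius \(\rho\). Every history of \(K\), and every history of \(L\), extends to a history of this chain: start the chain at time \(s\) from the given marginal, and let \(s\to-\infty\).

Given \(H\), the letters \(Y_z\) are independent, and
\[
\mathbb P(Y_z=y\mid H)\ \propto\ K'(y\mid\text{messages received by }z)\prod_{|k|\le\rho}Q\bigl(y,H_z(k)\bigr).
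\]
Since \(f\) is onto, \(f(Y_z)\) is drawn from a strictly positive local kernel \(G\) applied to \(H\).

It now suffices to simulate \(L\) by a rule whose registers are all slow. Indeed, we then add a visible register drawn from \(G\), delayed by a fixed time so that it is slow, and apply Lemma~\ref{compile}. The delay is harmless, because the set of histories is invariant under time shifts.

\step{Step 2: color all sites outside an i.i.d.\ set.}
No local function of an i.i.d.\ field is a proper coloring; see \cite[Proposition~2]{HL}. We use a coloring with defects whose law we know exactly. Set
\[
\Delta=(20\rho)^{d+1},\qquad R=5\Delta.
\]
Order \(\Z^{1+d}\) lexicographically, with time first. Let \(F\) be the set of \(v>0\) with \(|v|\le10\rho R\). For an integer \(q\), give the sites independent uniform \emph{colors}
\[
U_z=(U_z^v)_{v\in F}\in(\Z/q)^F.
\]
Call \(z\) \emph{bad} if \(U_z^v=U_{z-v}^v\) for some \(v\in F\), and \emph{good} otherwise. Distinct good sites within distance \(10\rho R\) have different colors.

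Given the colors of all sites smaller than \(z\), the vector \((U_z^v-U_{z-v}^v)_{v\in F}\) is uniform. Consequently, the sites at time \(t\) are bad independently of one another, and independently of all colors before time \(t\), each with probability
\[
\varepsilon=1-(1-1/q)^{|F|}.
\]
Choose \(q\) so large that the Doeblin decomposition
\begin{equation}\label{doeblin}
L=(1-\varepsilon)L_0+\varepsilon\cdot\text{uniform}
\end{equation}
defines a strictly positive kernel \(L_0\).

\step{Step 3: divide the good sites into blocks.}
We proceed greedily, one color at a time, as is usual in distributed algorithms \cite{Linial}. There are finitely many colors, so everything in this step is a local function of \(U\).

Start with \(\mathcal N=\varnothing\). A good site of the current color joins \(\mathcal N\), unless \(\mathcal N\) already has a point within distance \(R\). At the end, distinct points of \(\mathcal N\) are more than \(R\) apart, and every good site is within distance \(R\) of \(\mathcal N\). A ball of radius \(10\rho R\) is covered by \(\Delta\) cubes of diameter \(R\), and so contains at most \(\Delta\) points of \(\mathcal N\).

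Go through the colors again. Give each \(y\in\mathcal N\) the least \(h(y)\in\{2R,\ldots,3R\}\) such that
\[
\bigl|t(y)+h(y)-t(y')-h(y')\bigr|\ge3
\]
for all previously treated \(y'\in\mathcal N\) within distance \(10\rho R\). At most \(5\Delta=R\) of the \(R+1\) values are excluded. Call the sites \(y+(h(y),0)\) \emph{markers}. Then:
\begin{enumerate}[label=(\roman*)]
\item every good site is an ancestor of a marker at most \(4R\) steps later;
\item distinct markers whose cells are within distance \(10\rho R\) differ in time by at least \(3\).
\end{enumerate}
For (i), take a point of \(\mathcal N\) within distance \(R\) of the site. Its marker is between \(R\) and \(4R\) steps later than the site, and at most \(R\) away in space. For (ii), two markers violating it would come from points of \(\mathcal N\) whose times differ by at most \(R+2\). These points are within distance \(10\rho R\), so they have different colors, and we contradict the choice of \(h\).

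The \emph{owner} \(o(z)\) of a good site \(z\) is the earliest marker of which \(z\) is an ancestor. It exists by (i) and is unique by (ii). If \(z\) is good and \(z'\) is a good parent of \(z\), then
\begin{equation}\label{lag}
o(z')=o(z)\qquad\text{or}\qquad t\bigl(o(z')\bigr)\le t\bigl(o(z)\bigr)-3.
\end{equation}
Indeed, \(z'\) is an ancestor of \(o(z)\), so
\[
t\bigl(o(z')\bigr)\le t\bigl(o(z)\bigr)\le t(z')+4R+1.
\]
The cells of the two owners are therefore within distance \(2\rho(4R+1)\le10\rho R\), and (ii) applies.

\step{Step 4: sample each block at its marker.}
The rule has two registers. The first is the \emph{source}. It reads nothing, and holds the color \(U_z\) and an independent uniform letter \(A_z\) from the alphabet of \(L\). The second register, \(Z_y\), holds one letter \(Z_y(z)\) for every ancestor \(z\) of \(y\) with \(t(y)-t(z)\le4R\). Define a local map by
\begin{equation}\label{decode}
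H_z=
\begin{cases}
A_z,& z\text{ is bad},\\
Z_{o(z)}(z),& z\text{ is good}.
\end{cases}
\end{equation}
The kernel of \(Z_y\) draws its entries in order of increasing \(t(z)\). If \(z\) is good and \(o(z)=y\), the entry is drawn from
\[
L_0(\,\cdot\mid H\text{ at the parents of }z).
\]
Every other entry is uniform. This kernel is strictly positive. By \eqref{lag}, each letter that it needs is a source letter, an earlier entry of \(Z_y\), or an entry of a nearby \(Z_{y'}\) with \(t(y')\le t(y)-3\).

The kernel also reads the source in a bounded window around \(y\), which may extend into the future. We therefore draw the source a fixed number of steps ahead of time, while continuing to index it by the site it serves. Both registers are now slow.

\step{Step 5: every history of the rule gives a history of \(L\).}
Take a history and fix \(t\). From some time before \(t\) onwards, draw each entry \(Z_y(z)\) using its own uniform variable \(\xi_{y,z}\), independent of the source. The letters \(H_{<t}\) do not depend on the variables \(\xi_{y,z}\) with \(t(z)=t\). Hence:
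\begin{itemize}
\item[(\(*\))] Given the whole source and \(H_{<t}\), the letters at time \(t\) are independent. They equal \(A_z\) at bad sites, and are drawn from \(L_0\) at good sites.
\end{itemize}
It remains to average over the bad sites. Denote the source before time \(t\) by \(\Sigma^-\), and the rest of it by \(\Sigma^+\). If \(s\) is far enough below \(t\), then \(H_{\le s}\) is determined by registers drawn before any of \(\Sigma^+\). So \(\Sigma^+\) is independent of \((H_{\le s},\Sigma^-)\). Whether a site is bad depends on no later colors. Thus, by (\(*\)) at times \(s+1,\ldots,t-1\), the law of \(H_{<t}\) given \((H_{\le s},\Sigma^-,\Sigma^+)\) does not involve \(\Sigma^+\). It follows that \(\Sigma^+\) is independent of \((H_{<t},\Sigma^-)\).

By Step~2, given \(H_{<t}\), the sites at time \(t\) are bad independently with probability \(\varepsilon\), and their letters \(A_z\) are independent and uniform. Now (\(*\)) and \eqref{doeblin} show that \(H\) obeys \(L\) at time \(t\).

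\step{Step 6: every history of \(L\) occurs.}
Take \(H_{\le s}\) from the given history. Independently, take a source and uniform variables \(\xi_{y,z}\). Continue \(H\) after time \(s\) by setting \(H_z=A_z\) at bad sites, and by drawing \(H_z\) from \(L_0\), using \(\xi_{o(z),z}\), at good sites. The bad sites are i.i.d., so \(H\) has the given law by \eqref{doeblin}.

Set \(Z_y(z)=H_z\) whenever \(z\) is good and \(o(z)=y\), and draw the other entries uniformly using \(\xi_{y,z}\). Then \eqref{decode} holds after time \(s\), and \(Z_y\) is drawn as in Step~4 when \(t(y)>s+4R+1\). Each \(Z_y\) uses only variables \(\xi_{y',z}\) with \(t(y')\le t(y)\), and only the source up to a bounded time after \(t(y)\). We have therefore constructed a run from time \(s+c\), with \(c\) independent of \(s\). Let \(s\to-\infty\).

Thus, the rule simulates \(L\), and Step~1 gives the theorem. \qed

\section{Proof of Theorem~\ref{size}}\label{proof2}
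The number of colors in \S\,\ref{proof1} grows as the transition probabilities become small. When \(d=0\), we can replace the colors by a clock with two units. Put \(a=2^n\).
\smallskip

Let \(M\) be a positive model. A state can be split into two copies, with the same outgoing probabilities and half the incoming ones, without changing the process. After at most doubling \(m\), we may assume that it is a power of \(2\).

\step{Step 1: set aside two kinds of noise.}
For small \(\eta>0\), the matrices
\[
M'_x=\frac{M_x-\eta T/a}{1-\eta}
\]
form a positive model. If each letter of its output is independently replaced by a uniform one with probability \(\eta\), we recover the output of \(M\).

Let \(M^1_x\) be the matrix with all entries \(1/(am)\). It emits a uniform letter and moves to an independent uniform state. For small \(\delta>0\),
\begin{equation}\label{split}
M'_x=(1-\delta)M^0_x+\delta M^1_x,
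\end{equation}
where \(M^0\) is a positive model.

\step{Step 2: a clock with independent slips.}
Let \(C_t\in\{-1,1\}^2\) be two sigmoid units with inputs
\[
-wC_{t-1}(2)\qquad\text{and}\qquad wC_{t-1}(1).
\]
If neither unit errs, \(C_t\) is a quarter turn of \(C_{t-1}\). Identify \(\{-1,1\}^2\) with \(\Z/4\), so that this turn adds \(1\). Put \(E_t=0\) if \(C_t=C_{t-1}+1\). Otherwise, put \(E_t=1\) and call \(t\) a \emph{slip}. Both inputs always have absolute value \(w\), so the \(E_t\) are i.i.d., with
\[
\mathbb P(E_t=1)=1-\sigma(w)^2.
\]
Take \(w\) large, and use this number as \(\delta\) in \eqref{split}. The \emph{phase}
\[
\varphi_t=t-C_t\in\Z/4
\]
satisfies \(\varphi_t=\varphi_{t-1}\) unless \(t\) is a slip.

\step{Step 3: run four copies.}
The register \(Z_t\) holds a state \(S_t\) and four letters. To draw it, start from \(S_{t-4}\) and make four moves, using
\[
M^{E_{t-3}},\quad M^{E_{t-2}},\quad M^{E_{t-1}},\quad M^{E_t}.
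\]
Record the final state as \(S_t\), and the letter emitted at move \(t-k\) as \(Z_t(k)\), for \(0\le k\le3\). This kernel is strictly positive.

Given the clock, the registers \(Z_t\) with \(t\) in one residue class modulo \(4\) describe a chain which uses \(M^{E_t}\) at move \(t\). A move at a slip forgets the previous state, and slips occur infinitely often in both directions. Cut \(\Z\) into the intervals \([\tau,\tau')\) between consecutive slips. Given the clock, the words emitted by the four copies on these intervals are all independent. On each interval, the four words have the same law.

\step{Step 4: follow the clock.}
Let \(Y_t\) be the letter emitted at move \(t\) by the copy with residue \(\varphi_t\). Explicitly,
\[
Y_t=Z_{t+k}(k),\qquad k\in\{0,1,2,3\},\quad k\equiv-C_t\pmod4.
\]
The phase is constant on each interval \([\tau,\tau')\). Hence, given the clock, \(Y\) has the same law as the output of a single copy. Averaging over the i.i.d.\ slips and using \eqref{split}, we find that \(Y\) is the stationary output of \(M'\).

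The visible register \(X_t\) equals \(Y_t\) with probability \(1-\eta\), and is uniform otherwise. Its kernel is strictly positive. By Step~1, \(X\) is the stationary output of \(M\).

\step{Step 5: count the units.}
Draw \(Z_t\) at time \(t+3\), and \(X_t\) at time \(t+9\). Both registers are then slow, with lags at most \(9\). The register \(Z_t\) reads \(S_{t-4}\) and \(C_{t-4},\ldots,C_t\), which make \(\log_2m+10\) bits, and it holds \(\log_2m+4n\) bits. The register \(X_t\) reads \(4n+2\) bits and holds \(n\). Lemma~\ref{compile} gives a network with at most
\[
2^{10}m+16^nm+4\cdot16^n+2^n+O(n+\log m)
\]
units. This proves the upper bound.

\step{Step 6: the lower bound.}
Positive models form an open subset of an affine space of dimension \(am^2-m\). Fix distinct letters \(y,y'\), and let \(v_1,\ldots,v_m\) be the cyclic shifts of \(y^{m-1}y'\). Set
\[
H=\bigl(P(v_iv_j)\bigr)_{i,j},\qquad H_x=\bigl(P(v_ixv_j)\bigr)_{i,j}.
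\]
For the \(m\)-cycle which emits \(y^{m-1}y'\) periodically, \(H=I/m\). This model is a limit of positive models and has a unique stationary vector. By continuity, \(H\) is invertible on a nonempty open set \(\mathcal O\) of positive models.

Let \(\Lambda\) have rows \(\mu M_{v_i}\), and let \(\Gamma\) have columns \(M_{v_j}\one\). Then \(H=\Lambda\Gamma\) and \(H_x=\Lambda M_x\Gamma\). On \(\mathcal O\), this gives
\[
M_x=\Lambda^{-1}H_xH^{-1}\Lambda,\qquad \Lambda\one=\bigl(P(v_i)\bigr)_i.
\]
Suppose that \(N\) units suffice for every model in \(\mathcal O\). The word probabilities of a network are smooth functions of its \(N(N+1)\) parameters. So \(\mathcal O\) lies in the image of a smooth function of these parameters and of the first \(m-1\) columns of \(\Lambda\), defined where \(H\) and \(\Lambda\) are invertible. Comparing dimensions,
\[
N(N+1)+m^2-m\ge am^2-m.
\]
Hence, \(N+1\ge m\sqrt{a-1}\). \qed
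\smallskip

The construction also handles probabilistic automata with inputs. Suppose that the positive model used at move \(t\) depends on an external signal \(u_t\in\{-1,1\}^k\). Let \(Z_t\) read \(u_{t-3},\ldots,u_t\) as well. Steps 1--5 then give one network, with \(O((16^n+16^k)m)\) units, which produces the exact output law for every signal, with a delay of nine steps.

\section{Proof of Theorem~\ref{char}}\label{proof3}
Theorem~\ref{size} gives (b)\(\Rightarrow\)(a).

\step{Proof of \textup{(a)\(\Rightarrow\)(b)}.}
Let \(K\) be the transition matrix of the network on \(\{-1,1\}^N\), with stationary vector \(\nu\). Let \(D_x\) be the diagonal indicator matrix of the states with visible part \(x\). Let \(Q\) replace the state by a uniform one with a small probability. Then \(K'=KQ^{-1}\) is stochastic and strictly positive. The matrices \(M_x=QD_xK'\) form a positive model with stationary vector \(\mu=\nu K'\), and
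\[
\mu M_{x_1}\cdots M_{x_\ell}\one=\nu D_{x_1}KD_{x_2}\cdots KD_{x_\ell}\one=P(x_1\cdots x_\ell).
\]

\step{Proof of \textup{(b)\(\Rightarrow\)(c)}.}
The rank is at most \(m\), and \(P(x\mid u)\) is at least the smallest entry of \(M_x\). By Birkhoff's theorem \cite{Birkhoff}, a strictly positive matrix maps the positive cone into a set of finite diameter in Hilbert's projective metric, and contracts this metric by a factor less than \(1\). Hence, the normalizations of \(\mu M_uM_v\) and \(\mu M_v\) are exponentially close in \(|v|\), uniformly in \(u\). So \(\gamma_\ell\) decays exponentially.

\step{Proof of \textup{(c)\(\Rightarrow\)(b)}.}
For a word \(u\), let \(g_u=P(\,\cdot\mid u)\), a function on words. These functions span a finite-dimensional space \(\mathcal V\), which we equip with the supremum norm. Let \(\Omega\) be their closed convex hull. It is a compact subset of the affine space
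\[
\mathcal V_1=\{g\in\mathcal V:g(\varnothing)=1\}.
\]
Interiors will be taken in \(\mathcal V_1\). Define
\[
(\partial_vg)(z)=g(vz),\qquad \tau_vg=\partial_vg/g(v).
\]
Since \(\partial_vg_u=g_u(v)\,g_{uv}\), the map \(\partial_v\) preserves \(\mathcal V\).

Set \(\kappa_\ell=p^{-1}\sum_{j\ge\ell}\gamma_j\). Writing \(g_{uv}(z)\) and \(g_v(z)\) as products of one-letter probabilities, we get
\[
\bigl|\log g_{uv}(z)-\log g_v(z)\bigr|\le\kappa_{|v|}.
\]
In particular,
\[
e^{-\kappa_0}P(v)\le g_u(v)\le e^{\kappa_0}P(v),\qquad \|g_{uv}-g_v\|\le\kappa_{|v|}.
\]
Expand \(g\in\mathcal V\) in a basis chosen among the \(g_u\). For a constant \(c\) independent of \(g\) and \(v\), we obtain
\begin{equation}\label{contract}
|g(v)|\le c\|g\|P(v),\qquad
\|\partial_vg-g(v)g_v\|\le c\,\kappa_{|v|}\|g\|P(v).
\end{equation}
Put \(\varepsilon=e^{-\kappa_0}/(2c)\), and let \(\Omega'\) be the closed \(\varepsilon\)-neighborhood of \(\Omega\) in \(\mathcal V_1\). By the first estimate in \eqref{contract},
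\[
g(v)\ge\tfrac12e^{-\kappa_0}P(v),\qquad g\in\Omega'.
\]
So each \(\tau_v\) is continuous on \(\Omega'\), sends segments to segments, and preserves \(\Omega\). By the second estimate, \(\dist(\tau_vg,\Omega)\to0\) as \(|v|\to\infty\), uniformly on \(\Omega'\).

Set \(\varepsilon_\ell=(1+2^{-\ell})\varepsilon/2\), and
\[
\Pi=\bigl\{g\in\Omega':\dist(\tau_vg,\Omega)\le\varepsilon_{|v|}\text{ for all words }v\bigr\}.
\]
This set is compact and convex. All but finitely many of its defining inequalities hold throughout \(\Omega'\), and the one for the empty word defines \(\Omega'\). Hence, a point satisfying all of them strictly is interior to \(\Pi\). The points of \(\Omega\) do so. So do the points of \(\tau_x\Pi\), for \(x\in\mathcal A\), because
\[
\tau_v\tau_x=\tau_{xv},\qquad \varepsilon_{|v|+1}<\varepsilon_{|v|}.
\]
We can therefore choose a polytope inside \(\Pi\) whose interior contains the compact set \(\Omega\cup\bigcup_x\tau_x\Pi\). Let \(h_1,\ldots,h_m\) be its vertices.

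An interior point of a polytope is a strictly positive convex combination of all its vertices. Applying this to \(\tau_xh_i\), and multiplying by \(h_i(x)>0\), gives
\[
\partial_xh_i=\sum_jM_x(i,j)\,h_j,\qquad M_x(i,j)>0.
\]
Evaluate at the empty word and sum over \(x\). Since \(\sum_xg(x)=g(\varnothing)\) on \(\mathcal V\), the matrix \(T=\sum_xM_x\) is stochastic. By induction, \(h_i(v)=(M_v\one)_i\). Finally, \(P=g_\varnothing\) is a convex combination \(\sum_i\alpha_ih_i\). By stationarity,
\[
P(v)=\alpha T^\ell M_v\one\longrightarrow\mu M_v\one\qquad\text{as }\ell\to\infty.
\]
Thus, \(M\) is a positive model of \(P\). \qed
\smallskip

The summability in (c) cannot be dropped. Consider the hidden Markov model
\[
M_1=\begin{pmatrix}1/4&1/4\\0&1/4\end{pmatrix},\qquad
M_{-1}=\begin{pmatrix}1/4&1/4\\3/8&3/8\end{pmatrix}.
\]
Every \(P(x\mid u)\) is at least \(1/4\). After a letter \(-1\) and then \(\ell\) letters \(1\), the probability of another \(1\) is \(\frac14+\frac1{4(\ell+2)}\). Comparing with much longer runs gives \(\gamma_\ell\ge\frac1{8(\ell+2)}\). No finite network generates this process.

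\section{Asynchronous updates}\label{async}
Our networks update all their units simultaneously. In an \emph{asynchronous} network, time is continuous, and the unit \(j\) of \(V\in\{-1,1\}^N\) flips at rate
\[
\sigma\bigl(-V(j)\,(WV+b)(j)\bigr).
\]
The natural targets are the stationary Markov processes on \(\{-1,1\}^n\) which jump between neighboring vertices \(x,x'\) at rates \(c(x,x')>0\).

\begin{proposition}
Let \(n\ge4\). For almost every choice of the rates \(c\), the target is not the stationary visible process of any finite asynchronous network.
\end{proposition}

\begin{proof}
Suppose that a network represents the target. Fix neighbors \(x,x'\). Let \(r(h)\) be the product of the rates of \(x\to x'\) and \(x'\to x\) in the network, when the hidden units are in the state \(h\). Condition on the visible state \(x\) at time \(0\), and let \(H\) be the hidden state at that time. The probability that the visible path on \([0,\tau]\) consists of exactly \(k\) round trips \(x\to x'\to x\) is
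\[
\frac{\tau^{2k}}{(2k)!}\,\mathbb E\bigl[r(H)^k\bigr]+O(\tau^{2k+1}),\qquad \tau\to0.
\]
For the target, the same formula holds with \(c(x,x')c(x',x)\) in place of \(r(H)\). Taking \(k=1,2\) shows that \(r(H)\) has variance zero. Since \(H\) has full support,
\[
r(h)=c(x,x')\,c(x',x)\qquad\text{for every }h.
\]
Fix one \(h\) and absorb it into the visible biases. Then the \(n2^{n-1}\) products \(c(x,x')c(x',x)\) are those of a network with no hidden units, which has \(n(n+1)\) parameters. For \(n\ge4\), we have \(n(n+1)<n2^{n-1}\), so \(c\) lies in a fixed set of measure zero.
\end{proof}

\end{document}
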